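# Linear Speedup by Analytical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An analytical learner improves a program by adding rules, each of which does the work of several existing steps. We ask whether finitely many such rules can shorten all the computations of a term-rewriting system by a prescribed factor $k$, up to an allowance for input and output, and how many rules this takes.

The answer is yes for the lambda calculus and for every left-linear or right-linear first-order system, whatever order of evaluation the computations follow. For these first-order systems the number of rules required in the worst case is $2^{\Theta(k)}$. For the lambda calculus it is $2^{\Theta(k\log k)}$.

The only obstacle is a type of rewritable data that can be both copied and tested for equality. We exhibit a confluent, terminating system with such a type, in which no finite set of learned rules achieves any speedup factor greater than one.

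## Introduction

An analytical learner examines a successful computation and records a rule that would have done the same work in one step. Laird and Gamble [13] showed how to do this in a general typed term-rewriting system, with an algorithm called AL-1. Take the program

$$plus(0,y)\Rightarrow y,\qquad plus(s(x),y)\Rightarrow s(plus(x,y)).$$

From $k$ successive uses of the second rule, AL-1 obtains $plus(s^k(x),y)\Rightarrow s^k(plus(x,y))$. Long additions then need about one $k$th as many steps. Can every program be improved in this way, for every $k$?

A Turing machine can, because its consecutive steps occur at adjacent cells. In a term, a step may occur anywhere. When two consecutive steps are far apart, the *Stretch* procedure of AL-1 writes the whole route between them into the new rule, so even two-step computations yield infinitely many rules. The steps must first be reordered. But the classical reordering, standardization [6], postpones work on an argument until the argument has been copied, and this can lengthen a computation exponentially.

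This paper establishes three results.

- *Speedup.* For the lambda calculus and every left-linear system, a finite set of learned rules replaces each $n$-step computation ending in $t$ by one of at most $\lceil (n+|t|)/k\rceil$ steps. The same bound holds for every finite first-order system if we add to $n$ the amount of rewritable data tested for equality.
- *Number of rules.* In the first-order case $2^{O(k)}$ rules suffice, and in the lambda calculus $2^{O(k\log k)}$ suffice. Both bounds are optimal. Laird and Gamble asked whether learning gives comparable results in their different languages. By this measure, the lambda calculus is strictly more expensive than combinators.
- *Failure.* For a certain confluent, terminating system with a single non-left-linear rule, learning gives no speedup at all, even on computations to normal form.

The closest earlier results are the linear speedup theorems for Turing machines [11] and for phrase-structure grammars [5, 9]. From Gladkii and Book we take the plan of first bringing consecutive steps together and then grouping them. Sleator, Tarjan and Thurston [15] reorder derivations of graph grammars to obtain short encodings. In none of these settings can one step copy an unbounded object, which is the main difficulty here.

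In program transformation it is known that unfolding gives *at most* a constant factor [3], and that repeatedly unfolding one recursive rule shortens that recursion [8]. Aksenov et al. [2] show by counting that compressing all words of a free monoid takes exponentially many macros, and our first-order lower bound is essentially that argument. We know of no precedent for the speedup theorem in the presence of copying, for the lower bound in the lambda calculus, or for the counterexample.

We begin with definitions. We then show how to reorder a computation without lengthening it, and derive the speedup theorem. The lower bounds and the counterexample follow.

## Term-Rewriting Systems and Learned Rules

**Notation.** Terms are trees, and $|\tau|$ is the number of nodes of $\tau$. The *location* of a node is the string of child indices leading to it from the root. The *path* of a computation lists the location and the rule of each step. Logarithms are to base 2.

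**Definition 1** A *system* $R$ is of one of two kinds.

- A *first-order system* is a finite, nonempty set of rules $\langle\alpha,\beta\rangle$ over a finite many-sorted signature. The two sides of a rule have the same type, called the type of the rule. Every type has variables and ground terms. We allow $\alpha$ to be a variable, and $\beta$ to have variables not in $\alpha$. Configurations are ground terms.
- A *lambda system* consists of beta-reduction, on untyped lambda terms with finitely many constants, together with finitely many definitions that rewrite a constant to a closed term. Bound variables are renamed as needed.

We write $r$ for the largest size of a side of a rule in a first-order system, and put $r=3$ for a lambda system.

The first-order terms correspond to the parse trees of [13], except that we supply variables for every type. In [13] beta-reduction is an infinite family of rules. Since we want to count rules, we express it with metavariables, as in [7, 12].

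A *metavariable* $Z$ is used as a function symbol. To form an *instance* of a term, choose for each $Z$ a term $w$ with parameters $\vec y$, and replace each $Z(\vec u)$ by $w[\vec y:=\vec u]$, innermost first and avoiding capture. A node is *visible* if it is neither a metavariable nor below one.

**Definition 2** A *learned rule* is a pair $\langle\alpha,\beta\rangle$ such that $\alpha$ rewrites to $\beta$ in one or more steps of $R$. In a lambda system the terms may contain metavariables, and the steps must occur at visible nodes. We fix one such path for each learned rule. Every instance of the rule can be carried out along that path.

A *library* is a finite set of learned rules that includes the original ones. Beta-reduction counts as the single rule $\langle(\lambda x.Z(x))\,Z',\ Z(Z')\rangle$.

**Definition 3** Let $d_Q(s,t)$ be the least number of steps from $s$ to $t$ using rules in $Q$. A library $Q$ *achieves speedup $k$* if there is a constant $C$ such that, for all configurations with $s\Rightarrow^*t$,

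$$d_Q(s,t)\le d_R(s,t)/k+C(|s|+|t|).$$

As with Turing machines, some allowance for input and output is necessary. Even for the single rule $a(x)\Rightarrow b(x)$, a library cannot help if the occurrences of $a$ in the input are far enough apart.

**Definition 4** A type $B$ *occurs in* a type $A$ if some term of type $A$ has a subterm (possibly itself) of type $B$. A type is *active* if the type of some rule occurs in it, and a node is active if its type is. Thus the parent of an active node is active.

A variable of a rule $\langle\alpha,\beta\rangle\in R$ is *compared* if it occurs more than once in $\alpha$. It is *copied* if it occurs more than once in $\beta$, or occurs in $\beta$ but not in $\alpha$.

The *comparison cost* of a step is the number of active nodes of the redex that lie in values of compared variables. The comparison cost $\kappa$ of a computation is the sum over its steps. In a lambda system every node is active, and $\kappa=0$.

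**Example 5** [LP, AP] In the logic programs of [13], clauses such as $plus(0,x,x)\mathrel{:-}true$ have compared variables. These have type *Term*, while only goals are rewritten, so $\kappa=0$. We also have $\kappa=0$ in any *left-linear* system, that is, one with no compared variables. The applicative program for *plus* and the rules for the combinators $S$ and $K$ are of this kind. ∎

## Tours

**Definition 6** A *tour* is a sequence of operations on a term with a cursor, which starts at the root. An operation is either a *move* of the cursor to its parent or a child, or a *step* of $R$ at the cursor. A step leaves the location of the cursor unchanged.

We shall convert any computation into a tour with no more steps and only linearly many moves. The idea is to postpone each step until the cursor has some other reason to visit its location. The exception is a step whose result will be needed in two copies, which must be done before the copying. The trip to perform it is paid for by the two later visits.

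The use of hindsight to decide what is needed resembles clairvoyant evaluation [10]. Our bookkeeping uses labels in the manner of [1].

### Markers

**Definition 7** A *marker* is a new unary symbol whose argument and result have the same type. A *marked tour* acts on terms containing markers, with three conventions:

- The cursor never moves down from a marker.
- There is one more operation. To *open* the marker $m$ is to replace $m(u)$, at the cursor, by $u$.
- Variables that occur only on the right of a rule receive marker-free values.

No marker is ever strictly above the cursor. Hence deleting all markers and openings from a marked tour leaves an ordinary tour with the same moves and steps.

Until a marker is opened, the term beneath it can be treated as a single symbol. The next lemma makes this precise.

**Lemma 8** Let $T$ be a marked tour from $C[m_1(\rho_1),\dots,m_j(\rho_j)]$, a term in which no marker occurs twice. Let $\vec y_i$ list the variables bound by the context $C$ above its $i$th hole (none, in the first-order case). Let $Z_1,\dots,Z_j$ be new symbols, and let $\psi$ replace each $Z_i(\vec u)$ by $m_i(\rho_i[\vec y_i:=\psi\vec u])$.

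Then $T$ is the image under $\psi$ of a sequence $\bar T$ of operations starting from $C[Z_1(\vec y_1),\dots,Z_j(\vec y_j)]$. In $\bar T$ the cursor never moves down from a $Z_i$. Each opening of $m_i$ becomes the replacement of $Z_i(\vec u)$, at the cursor, by $\rho_i[\vec y_i:=\vec u]$. All other operations are unchanged.

In particular, no marker inside $\rho_i$ is opened before $m_i$ has been opened.

PROOF: Suppose inductively that the current term is $\psi(\bar\tau)$, where $\bar\tau$ contains no $m_i$. No marker is strictly above the cursor, so the cursor is at a node of $\bar\tau$ that is not below any $Z_i$. Moves and openings therefore lift to $\bar\tau$.

Consider a step. It matches the non-variable nodes of a left side, or the application and abstraction of a beta-redex. These nodes are not markers and form a connected set beginning at the cursor, so they are nodes of $\bar\tau$. In the first-order case $\psi$ is injective on terms without the $m_i$, so the occurrences of a compared variable have equal values in $\bar\tau$ too. In the lambda case $\psi$ commutes with substitution for bound variables. Either way the step lifts.

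Finally, the markers of $\rho_i$ do not appear in $\bar T$ until some $Z_i(\vec u)$ has been replaced. ∎

We say that $\bar T$ is obtained by *freezing* $m_1,\dots,m_j$.

For a configuration $\tau$, let $\tau^\#$ be $\tau$ with a different marker directly above each active node, including the root. Markers are identified by name, so all copies of a marker count as the same marker. A marked tour is *frugal* if it opens no marker twice. Its *weight* is the number of moves plus twice the number of openings.

### The Insert Algorithm

We build a frugal tour backwards, one step at a time. Let $\tau\Rightarrow\tau'$ be a step with comparison cost $\kappa_0$, and let $T'$ be a frugal tour from $\tau'^\#$ to a marker-free term $t$. Name the markers so that

$$\tau^\#=C[m(\rho)],\qquad \tau'^\#=C[m(\rho')],$$

where $\rho$ and $\rho'$ are the marked redex and contractum and have no marker in common.

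A marker of $\rho$ is *blocking* if it marks a node corresponding to a node of the rule's left side, variable nodes included, or a node in the value of a compared variable. For a beta-redex $(\lambda x.U)\,V$, the blocking markers are those on the abstraction, the root of $U$ and the root of $V$. There are at most $r+\kappa_0$ blocking markers.

Deleting the blocking markers turns $\rho$ into a redex. Contract it as in the given step, and call the result $\rho^*$. Apart from markers, $\rho^*$ equals $\rho'$. The values of the variables (or $U$ and $V$) have no marker at their roots. Hence each node of $\rho^*$ bears at most one marker, and the root bears none.

If a node bears $g$ in $\rho^*$ and $f$ in $\rho'$, we call $g$ the *origin* of $f$. A marker of $\rho$ is *shared* if it is the origin of at least two markers opened by $T'$.

> **Algorithm 1 (Insert)**
>
> *Input:* The step $\tau\Rightarrow\tau'$ and the tour $T'$.
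>
> *Output:* A frugal tour $T$ from $\tau^\#$ to $t$.
>
> *Procedure:*
>
> 1. Let $X$ be the set of markers of $\rho$ that are blocking or shared.
> 2. Freeze $m$ in $T'$, obtaining $\bar T$, which starts from $C[Z(\vec y)]$.
> 3. Apply the following map $\phi$ to every term of $\bar T$. It replaces $Z(\vec u)$ by $m(\rho[\vec y:=\phi\vec u])$. It renames a marker of $\rho'$ to its origin if it has an origin outside $X$, and deletes it otherwise. It fixes all other symbols.
> 4. Translate each operation of $\bar T$. CASE:
>    - 4.1 A move or a step: keep it.
>    - 4.2 An opening: open the image of the marker, or do nothing if $\phi$ deletes it.
>    - 4.3 The replacement of $Z(\vec u)$: open $m$. In the copy of $\rho$ now at the cursor, visit the markers of $X$ depth first, open each, and return. Then perform the given step.

**Example 9** [AP] Take the rules $a\Rightarrow c$ and $dup(x)\Rightarrow pair(x,x)$, and the computation

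$$dup(h(a))\Rightarrow dup(h(c))\Rightarrow pair(h(c),h(c)).$$

A tour of the last term opens the markers on both copies of $c$. Their origin is therefore shared, and it is opened before *dup* is applied. The step $a\Rightarrow c$ is inserted at that opening, and is done only once. Had the computation gone on to discard one copy, the step would have been postponed until the surviving copy was visited. ∎

**Lemma 10** *Insert* returns a frugal tour from $\tau^\#$ to $t$. It has at most one more step than $T'$, and its weight exceeds that of $T'$ by at most $4(r+\kappa_0)$.

PROOF: We first show that the nodes marked by $X$, together with the root of $\rho$, form a subtree. Let $g\in X$, and suppose that the parent of its node bears the marker $g'$ in $\rho$. If $g$ is blocking, so is $g'$.

Suppose that $g$ is shared and $g'$ is not blocking. Then both lie within the value of one variable, or both within $V$. (A marker in $U$ has only one copy in $\rho^*$, so it cannot be shared.) Each copy of $g$ in $\rho^*$ therefore lies below its own copy of $g'$. So the two opened markers with origin $g$ lie below two distinct markers with origin $g'$. By Lemma 8 these are opened as well, and $g'$ is shared.

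The traversal in 4.3 is thus possible, and takes $2|X|$ moves.

Next we check that $T$ is a marked tour. Its first term is $\phi(C[Z(\vec y)])=\tau^\#$, and its last is $\phi(t)=t$. In $\bar T$, every node strictly above the cursor is an ordinary symbol, which $\phi$ fixes. So moves remain legal. The map $\phi$ preserves redexes and commutes with contraction, so steps remain legal. Case 4.2 is immediate.

For 4.3, let $\rho_X$ be $\rho$ with the markers in $X$ deleted. Its contractum is $\rho^*$ with those markers deleted, which is $\phi(\rho')$. Thus 4.3 takes $m(\rho[\vec y:=\phi\vec u])$ to $\rho_X[\vec y:=\phi\vec u]$, and then to

$$\phi(\rho')[\vec y:=\phi\vec u]=\phi(\rho'[\vec y:=\vec u]),$$

as required.

Since $T'$ is frugal, case 4.3 occurs at most once. So at most one step is added, and each marker in $X$ is opened at most once. Any other marker of $\rho$ is the origin of at most one marker opened by $T'$. The marker $m$ and the markers of $C$ are opened as often as before. Hence $T$ is frugal.

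If case 4.3 does not occur, the weight does not increase. Otherwise let $X$ contain $p$ blocking and $q$ shared markers. We add $2(p+q)$ moves and $p+q$ openings, while at least $2q$ openings disappear in case 4.2. The weight increases by at most $4(p+q)-4q=4p\le4(r+\kappa_0)$. ∎

**Theorem 11** Suppose that $s$ rewrites to $t$ in $n$ steps with comparison cost $\kappa$. Then there is a tour from $s$ to $t$ with at most $n$ steps and at most $4(rn+|t|+\kappa)$ moves.

PROOF: A depth-first traversal of $t^\#$ that opens every marker is a frugal tour to $t$ of weight at most $4|t|$. Apply *Insert* to the $n$ steps, from last to first, and then delete the markers. ∎

## The Speedup Theorem

We now cut a tour into short segments and learn a rule from each.

**Lemma 12** For each $\ell\ge2$ one can compute a library $Q_\ell$ such that any sequence of at most $\ell$ consecutive operations of a tour has the effect of at most one step of $Q_\ell$. It has $2^{O(\ell)}$ rules for a first-order system, and $2^{O(\ell\log\ell)}$ rules for a lambda system.

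PROOF: Consider a segment that contains a step. The shortest location visited is a prefix of all the others. Restrict attention to the subterm there, and add at most $\ell$ downward moves at the beginning so that the cursor starts at its root. We obtain a tour of at most $2\ell$ operations from some $\tau$ to some $\tau'$. It suffices to put in $Q_\ell$ a rule having $\langle\tau,\tau'\rangle$ as an instance.

*First-order systems.* The *trace* of the tour lists its operations. For a step it records the rule, and for a downward move it records the symbol left and the child entered. There are $2^{O(\ell)}$ traces.

The trace determines the rule $\langle\alpha_i,\beta_i\rangle$ of the $i$th step, its location, and the symbols strictly above that location. Let $C_i$ be the context made of those symbols, with distinct new variables in all the remaining argument places. Rename variables so that different steps share none. If there are $j$ steps, the tour supplies a solution of

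$$C_i[\beta_i]=C_{i+1}[\alpha_{i+1}]\qquad(1\le i<j).$$

Let $\theta$ be a most general unifier of these equations. Then $\langle\theta(C_1[\alpha_1]),\theta(C_j[\beta_j])\rangle$ is a learned rule that depends only on the trace and has $\langle\tau,\tau'\rangle$ as an instance. (This is the generalization of AL-1, with the contexts $C_i$ in the role of *Stretch*.) Take one such rule for each trace whose equations are solvable.

*Lambda systems.* We use markers to find the part of $\tau$ on which the tour depends, as in [1]. Replay the tour on $\tau^\#$. Open the root marker first. After each downward move, open the marker reached, if any. Before each beta step, make a detour to open any markers on the abstraction, its body and the argument. These openings preserve the property that each node bears at most one marker. So the replay succeeds, with at most $6\ell+1$ openings.

By Lemma 8, the nodes of $\tau$ whose markers are opened form a subtree containing the root. Freeze the topmost unopened markers, and delete all the other markers. The result is a tour from a term $\alpha$ to a term $\beta$, with all its steps at visible nodes, and $\langle\tau,\tau'\rangle$ is an instance of $\langle\alpha,\beta\rangle$. Each occurrence of a free variable in $\alpha$ can also be replaced by a new metavariable, since no step matches it or substitutes for it.

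Apart from the arguments of its metavariables, which are determined by their locations, $\alpha$ has at most $12\ell+3$ nodes. Up to renaming there are $O(\ell)$ choices for each node, since a variable need only name its binder. The term $\beta$ is determined by $\alpha$ and the original sequence of at most $2\ell$ operations. We can therefore enumerate $2^{O(\ell\log\ell)}$ candidates and keep those whose operations can be carried out at visible nodes.

In both cases we finish by adding the rules of $R$. ∎

**Theorem 13** For every system and every integer $k\ge2$, one can compute a library $Q$ such that

$$d_Q(s,t)\le\left\lceil\frac{n+|t|+\kappa}{k}\right\rceil$$

whenever $s$ rewrites to $t$ in $n$ steps with comparison cost $\kappa$. The library has $2^{O(k)}$ rules for a first-order system and $2^{O(k\log k)}$ rules for a lambda system. The implied constants depend only on the system.

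PROOF: The tour of Theorem 11 has at most $(4r+1)(n+|t|+\kappa)$ operations. Cut it into segments of length $\ell=(4r+1)k$, the last possibly shorter, and apply Lemma 12. ∎

A first-order system is *right-linear* if no variable occurs twice in a right side. It is *separated* if no active type occurs both in the type of a compared variable and in the type of a copied variable, whether of the same rule or of different rules.

**Theorem 14** Every lambda system achieves speedup $k$ with $2^{O(k\log k)}$ rules. Every first-order system that is left-linear, right-linear or separated achieves speedup $k$ with $2^{O(k)}$ rules.

PROOF: For lambda systems and left-linear systems, $\kappa=0$. For a right-linear system, exchange the sides of every rule. The result is left-linear, and reversing the rules of its library gives $d_Q(s,t)\le\lceil(n+|s|)/k\rceil$.

For a separated system, call a node *sensitive* if its type is active and occurs in the type of some compared variable. Values of copied variables contain no sensitive nodes. So no variable contributes an increase in their number during a step, and the non-variable part of the right side adds at most $r$.

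Suppose a compared variable has $j\ge2$ occurrences on the left, and its value has $v>0$ active nodes. These nodes are sensitive, so the variable is not copied, and it accounts for a loss of at least $(j-1)v\ge jv/2$ sensitive nodes. A step of comparison cost $\kappa_0$ therefore increases their number by at most $r-\kappa_0/2$. Summing gives $\kappa\le2(|s|+rn)$. Now apply Theorem 13 with $(2r+1)k$ in place of $k$. ∎

## The Size of the Library

The libraries above are large, but no better choice of rules avoids this, even if individual rules may be arbitrarily long.

**Theorem 15**

1. There is a left-linear system of three rules in which every library achieving speedup $k$ has at least $2^k$ rules.
2. In the pure lambda calculus, every library achieving speedup $k\ge8$ has at least $\lfloor k/8\rfloor^{k/8}$ rules.

PROOF: Let $Q$ achieve speedup $k$. Let it have $M$ rules, with paths of length at most $K$.

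In both parts we use, for each $N$, a family of pairs $s,t$ of size $O(N)$ with exactly one computation from $s$ to $t$. After at most one initial step, this computation consists of $N$ *passes* of $L$ steps each.

Expanding a shortest $Q$-computation cuts the original computation into $d_Q(s,t)$ *intervals*, each of length at most $K$. At most $d_Q(s,t)+N$ pairs of an interval and a pass overlap. Hence some pass meets at most

$$q=L/k+O(1)$$

intervals, where the constant depends neither on $N$ nor on the member of the family. The *record* of this pass consists of the rules used in those intervals, in order, and the offset at which the pass begins in the first of them. There are at most $qKM^q$ records.

(1) Take the rules

$$e(a(x),y,z)\Rightarrow e(x,y,z),\qquad e(b(x),y,z)\Rightarrow e(x,y,z),\qquad e(0,y,a(z))\Rightarrow e(y,y,z).$$

Write nested unary symbols as words. For $w\in\{a,b\}^N$, let $s=e(w0,w0,a^N0)$ and $t=e(w0,w0,0)$. Each pass reads $w$ and then restores it, so $L=N+1$. The original rules used in a pass spell out $w$, so the record determines $w$. Thus $2^N\le qKM^q$. Letting $N\to\infty$ gives $\log M\ge k$.

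(2) Let $p=\lfloor k/8\rfloor$ and $I=\lambda v.v$. Application associates to the left, and $\vec I$ stands for $p+1$ consecutive arguments $I$. For a function $\pi$ from $\{1,\dots,p\}$ to itself, put

$$P_\pi=\lambda x_1\dots x_p\,z.\ z\,x_{\pi(1)}\cdots x_{\pi(p)}.$$

For each of the $p^{pN}$ sequences $\pi_1,\dots,\pi_N$, put

$$G=\lambda w.\ w\,P_{\pi_1}\vec I\cdots P_{\pi_N}\vec I,\qquad s=(\lambda g.\ g\,I\,g\,I\cdots g\,I\ I)\,G,\qquad t=I,$$

with $N$ occurrences of $g$. Every term before $t$ in the computation has just one redex, at its head.

A pass removes a leading $G\,I$. It consists of two steps followed by $N$ *rounds*. Round $j$ spends $p+1$ steps reducing $P_{\pi_j}\vec I$ to $I\,I\cdots I$, and $p+1$ more removing these copies of $I$. So $L=(2p+2)N+2$.

Suppose that round $j$ of the recorded pass lies within one interval other than the first. We claim that the record determines $\pi_j$. Let $\alpha$ be the left side of the rule used in that interval. The subterm it matches contains both the head redex and $P_{\pi_j}$. Their relative position is determined by the time within the pass at which the interval begins, and the record gives that time.

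Suppose the $i$th argument of $z$ in $P_{\pi_j}$ were not a visible node of $\alpha$. It would then lie within the instance of a metavariable. Steps at visible nodes keep it there, along with anything substituted for it. But round $j$ substitutes a copy of $I$ for this occurrence, and later contracts a redex whose abstraction is that copy. That abstraction must be visible, a contradiction. So $\alpha$ displays all $p$ occurrences, and hence their binders. This proves the claim.

At most $K$ rounds meet the first interval, and at most $q$ are split between intervals. The record and the functions $\pi_j$ of these exceptional rounds determine the whole sequence. Therefore

$$p^{pN}\le qKM^q\,p^{p(q+K)}.$$

Take logarithms, divide by $N$, and let $N\to\infty$. Since $2p+2\le4p\le k/2$, we get

$$p\log p\ \le\ \frac{2p+2}{k}\,(\log M+p\log p)\ \le\ \frac{4p}{k}\log M+\frac12\,p\log p.$$

Hence $\log M\ge(k/8)\log p$. ∎

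## A Counterexample: Copying and Comparing

The term $\kappa$ in Theorem 13 cannot be dropped. Consider the following system, which has a single type.

$$
\begin{array}{rlcrl}
(1)&a(x)\Rightarrow b(x) &\quad& (7)&W(b(x))\Rightarrow g(W(x),W(x))\\
(2)&F(h(w),x,y,y)\Rightarrow F(w,x,y,x) && (8)&W(h(x))\Rightarrow g(W(x),W(x))\\
(3)&F(0,x,y,z)\Rightarrow E(x) && (9)&W(0)\Rightarrow 0\\
(4)&E(a(x))\Rightarrow D(E(x)) && (10)&D(x)\Rightarrow g(x,x)\\
(5)&E(h(x))\Rightarrow D(E(x)) && (11)&g(0,0)\Rightarrow 0\\
(6)&E(x)\Rightarrow W(x)
\end{array}
$$

Rule (2) issues a copy of its second argument. Before the rule can be used again, that copy must be edited by (1) to match the third argument. We shall place the edits too far apart for a learned rule to make two of them. One could instead edit the second argument once and for all, but the remaining rules make this exponentially expensive.

**Lemma 16** This system is terminating and confluent.

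PROOF: We use two standard facts [4]. A finite system terminates if every rule decreases in a lexicographic path ordering, and a terminating system is confluent if its critical pairs are joinable.

Every rule decreases under a precedence with $F>E>W>D>g$ and $a>b$, arguments being compared from left to right. The only overlaps are (4) with (6), (5) with (6), and (1) inside (4). The terms in the resulting pairs are $D(E(x))$, $W(a(x))$, $W(h(x))$ and $E(b(x))$. Each rewrites to $g(W(x),W(x))$. ∎

**Theorem 17** In this system there are terms $s_j$ of size $O(j^2)$, with normal form $0$, such that $d_R(s_j,0)\le j^3+O(j^2)$, while for every library $Q$,

$$d_Q(s_j,0)\ge j^3\quad\text{for all sufficiently large }j.$$

Consequently no library achieves speedup $k$ for any real $k>1$.

PROOF: Let

$$u_a=(h^ja)^jh^j0,\qquad u_b=(h^jb)^jh^j0,\qquad s_j=F(h^{j^2}0,\ u_a,\ u_b,\ u_a).$$

For the upper bound, change the fourth argument to $u_b$ in $j$ steps and apply (2). Do this $j^2$ times, and apply (3). Rules (4), (5), (6) and (9) then give $D(\cdots D(0)\cdots)$, which (10) and (11) reduce to $0$ from the inside out. The work after (3) takes $O(j^2)$ steps.

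For the lower bound, let $K$ bound both the lengths of the paths of $Q$ and the lengths of the locations in them. Take $j>K$. Expand a $Q$-computation from $s_j$ to $0$ into intervals of original steps. Each interval has at most $K$ steps, and their depths differ by at most $K$.

The computation must use (3) at the root. Before then it uses only (1) and (2), and it uses (2) exactly $j^2$ times. There are two cases.

*The second argument of $F$ is never rewritten.* The fourth argument is then $u_a$ initially and after each use of (2). The third argument $u_b$ is irreducible. So each use of (2) is preceded by its own $j$ uses of (1) in the fourth argument, at depths $i(j+1)$ for $1\le i\le j$.

No interval contains two of these $j^3$ steps. Two that prepare the same use of (2) differ in depth by more than $K$. Two that prepare different uses have depth greater than $K$ and are separated by a step at the root. So there are at least $j^3$ intervals.

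*The second argument is rewritten.* Call a word *spoiled* if it contains a $b$ followed by at least $j$ unary symbols. In this case (3) produces $E(u)$ with $u$ spoiled. Every later term is built by $D$, $g$ and $0$ from subterms $E(v)$ and $W(v)$, where $v$ is a word over $a,b,h$ followed by $0$.

Give $W(v)$ the value $2^i$, where $i$ is the number of unary symbols in $v$. Give $E(v)$ the value $2^j$ if $v$ is spoiled, and $0$ otherwise. Only rule (9) lowers the sum of these values, and it lowers the sum by one. So at least $2^j$ steps remain. There are then at least $2^j/K$ intervals, which exceeds $j^3$ for large $j$. ∎

The synonyms introduced by Laird and Gamble's second algorithm, AL-2, do not help. Replacing each synonym by the ground term it abbreviates turns the new rules into learned rules over the original signature, and the same bound applies.

## Conclusions

In the worst case, a library of $M$ rules buys a speedup of order $\log M$ in the first-order systems of Theorem 14, and of order $\log M/\log\log M$ in the lambda calculus. Neither copying nor equality testing alone prevents this. When both act on the same rewritable data, learning may buy nothing.

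These results count steps in the nondeterministic model of [13]. They do not include the cost of finding the right rule, which is the subject of the utility problem [14]. Theorem 15 does show that in the worst case the number of rules to be searched grows exponentially with the factor gained.

Laird and Gamble end by proposing that AL-1 be applied to pairs of consecutive steps. Theorem 11 suggests taking those pairs from a tour, where consecutive steps are close on average. Theorem 17 shows that for some programs no choice of subcomputations succeeds.

We leave two questions open. The counterexample depends on rule (1) being irreversible, and we do not know whether every finite system of two-way rules achieves every speedup. Nor do we know whether abbreviations with parameters can restore speedup for all finite systems.

## References

[1] M. Abadi, B. Lampson, and J.-J. Lévy. Analysis and caching of dependencies. In *Proc. ICFP*, 1996.

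[2] V. Aksenov, E. Bodnia, M. H. Freedman, and M. Mulligan. Compression is all you need: modeling mathematics. arXiv:2603.20396, 2026.

[3] L. O. Andersen and C. K. Gomard. Speedup analysis in partial evaluation: preliminary results. In *Proc. PEPM*, 1992.

[4] F. Baader and T. Nipkow. *Term Rewriting and All That.* Cambridge University Press, 1998.

[5] R. V. Book. Time-bounded grammars and their languages. *J. Comput. System Sci.*, 5:397–429, 1971.

[6] H. B. Curry and R. Feys. *Combinatory Logic, Volume I.* North-Holland, 1958.

[7] S. Dietzen and F. Pfenning. Higher-order and modal logic as a framework for explanation-based generalization. *Machine Learning*, 9, 1992.

[8] T. Frühwirth. Repeated recursion unfolding for super-linear speedup within bounds. arXiv:2009.05314, 2020.

[9] A. V. Gladkii. On the complexity of derivations in phrase-structure grammars (in Russian). *Algebra i Logika*, 3, 1964.

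[10] J. Hackett and G. Hutton. Call-by-need is clairvoyant call-by-value. *Proc. ACM Program. Lang.*, 3 (ICFP), 2019.

[11] J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Trans. Amer. Math. Soc.*, 117:285–306, 1965.

[12] J. W. Klop. *Combinatory Reduction Systems.* PhD thesis, Utrecht University, 1980.

[13] P. Laird and E. Gamble. *Analytical Learning and Term-Rewriting Systems.* Technical Report FIA-90-06-17-7, NASA Ames Research Center, 1990.

[14] S. Minton. Quantitative results concerning the utility of explanation-based learning. *Artificial Intelligence*, 42, 1990.

[15] D. D. Sleator, R. E. Tarjan, and W. P. Thurston. Short encodings of evolving structures. *SIAM J. Discrete Math.*, 5:428–450, 1992.
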